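# A Short Proof of the Optimal Multi-Threshold Policy for Energy Consumption and Ancillary Service Provision by Flexible Loads under Markovian Prices and No Capacity Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible load needs a given amount of energy by a deadline, draws it at a bounded rate, and may offer what it draws as reserve. Kefayati and Baldick (2014) stated that, under Markovian prices and without capacity reservation, its value function is piecewise linear and its optimal policy has a multi-threshold form.

In this paper, we give a short proof. We cut the remaining demand into blocks and observe that the proposed policy deletes one of them. A term-by-term comparison of two sums then gives the value function, the recursion for its slopes and the optimality of the policy together. With thresholds that depend on the current prices, the only regularity needed is that prices have finite means.

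The original statement uses constant thresholds, and its proof informally assumes well-behaved price correlation. After correcting two indices, we prove that form under a sign condition, and we show that this condition is necessary for it to hold from every starting point. Two examples show that monotone price dynamics alone do not suffice.

## 1 Introduction

Many electric loads care about how much energy they receive by a deadline and very little about when it arrives. An electric vehicle parked overnight is the standard example. Such a load can wait for low prices, and it can earn revenue from Ancillary Services (AS) by letting the system operator modulate its consumption. Its controller has to weigh the current prices against uncertain later ones.

Several authors have studied this decision. Kefayati and Baldick (2014), cited below as KB, treat consumption and reserve provision jointly. Their Theorem 1 gives the value function and a multi-threshold policy. Their proof substitutes a piecewise linear function into the Bellman equation and rearranges it with two lemmas. It then solves the minimization in three cases, using a convexity property for which it refers to other work, and recombines the cases by conditioning. Materassi et al. (2015) solve a related model with time-varying power limits by explicit Bellman iterations. For swing options, Bardou et al. (2007) prove piecewise affinity of the value for general integrable payoffs, after establishing concavity and a dynamic programming principle. The recursion for the slopes is older. It is the recursion of the sequential assignment problem of Derman et al. (1972), which Kennedy (1986) extended to dependent observations.

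The same structure appears in the operation of storage. Xu et al. (2019) derive an analytical update for the marginal value of stored energy. Anunrojwong et al. (2026, Lemma E.1) track a sorted list of marginal values for unit trades at known prices. The shortest existing route that we know regards a Bellman step as an infimal convolution of convex piecewise linear functions, which merges their lists of slopes; see Tseng and Luo (1996) and, for storage on scenario trees, Girard (2026). That route needs the Bellman equation, the merging rule, and a further step to recover the minimizer.

In this paper, we replace these steps with one elementary comparison. The blocks of demand before and after any feasible decision interlace. The cost is linear in the new blocks, and deleting one old block puts every new block at its cheaper bound simultaneously. The proof uses no dynamic programming principle, no prior convexity, no duality, and no separate treatment of full, partial and zero consumption. The block functions come from KB's formula, sorted insertion comes from the works above, and the final telescoping sum is the standard verification argument of stochastic control. Our contribution is the interlacing comparison, which we have not seen used for this problem.

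The statement also needs care. KB replace the price-dependent slopes by constant thresholds, assuming in their appendix that the correlation is "well behaved". Without some such assumption this step is false. We identify the exact condition and prove the constant-threshold form under it. The proof therefore covers every instance in which that form is valid from all starting points.

Section 2 sets out the model, and Section 3 states the results. Section 4 gives the two counterexamples, and Section 5 concludes. Appendix A contains the entire proof of the main theorem. Appendix B concerns only the condition on constant thresholds.

## 2 System Model

Time is divided into slots $t=0,\dots,T-1$. The energy and reserve prices $\pi_t=(\pi^e_t,\pi^r_t)$ follow

$$
\pi_t=\lambda_t(\theta_t)+\epsilon_t,\qquad \theta_{t+1}=\pi_t, \tag{1}
$$

where the $\epsilon_t$ are independent random vectors and the maps $\lambda_t:\mathbb R^2\to\mathbb R^2$ are Borel. We write $\mathbb E_{t,\theta}$ for expectation when the process starts from $\theta_t=\theta$. Like KB, we assume that expectations exist: from every such start, all subsequent prices are integrable. We do not need their assumption that $\lambda_t$ is monotone.

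The load has remaining demand $d_t\ge0$ and rate limit $\bar e>0$. After seeing $\pi_t$, it consumes $e_t$ and offers reserve $r_t$. As in KB, reserve deployments balance within each slot and no capacity is reserved for them, so

$$
d_{t+1}=d_t-e_t,\qquad 0\le r_t\le e_t\le d_t\wedge\bar e, \tag{2}
$$

where $\wedge$ denotes the minimum. A policy may be any measurable rule based on the prices seen so far. The stage cost is $g_t=\pi^e_te_t-\pi^r_tr_t$, and unserved demand costs $\hat m_T\in\mathbb R$ per unit. The value function is

$$
J^*_t(d,\theta)=\inf\ \mathbb E_{t,\theta}\Big[\sum_{s=t}^{T-1}g_s+\hat m_Td_T\Big], \tag{3}
$$

where the infimum is over policies starting from $d_t=d$. The optimal policies below depend only on $(t,d_t,\pi_t)$, so they are also optimal in KB's smaller class.

For a price vector $\mu=(\mu_1,\mu_2)$, let $a(\mu)=\mu_1-\mu_2^+$. The *effective price* is $\pi^a_t=a(\pi_t)$. The *blocks* of a demand $d$ are

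$$
b_i(d)=\big(d-(i-1)\bar e\big)^+\wedge\bar e,\qquad i=1,2,\dots,
$$

and we put $b_\infty=0$. For $d\ge 0$, they form the unique list with sum $d$ that has the shape $(\bar e,\dots,\bar e,\text{remainder},0,0,\dots)$, with the remainder in $[0,\bar e)$.

## 3 Optimal Consumption and Reserve Policy

We first state the main theorem and relate it to KB's formulation. A second theorem then determines when constant thresholds can be used.

Put $m^0_t=-\infty$ for all $t$ and $m^i_T=\hat m_T$ for $i\ge1$. For $t<T$ and $i\ge1$, define

$$
m^i_t(\theta)=\mathbb E_{t,\theta}[M^i_t],\qquad
M^i_t=\operatorname{median}\big\{m^{i-1}_{t+1}(\pi_t),\ \pi^a_t,\ m^i_{t+1}(\pi_t)\big\}. \tag{4}
$$

By *constant thresholds* we mean constants $-\infty=\hat m^0_t\le\hat m^1_t\le\hat m^2_t\le\cdots$, given for $1\le t\le T$. We call them *separating* if, for all $t<T$, $i\ge1$ and $\theta$, almost surely from $\theta_t=\theta$,

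$$
\pi^a_t\ge\hat m^i_{t+1}\ \Rightarrow\ \pi^a_t\ge m^i_{t+1}(\pi_t),
\qquad
\pi^a_t\le\hat m^i_{t+1}\ \Rightarrow\ \pi^a_t\le m^i_{t+1}(\pi_t). \tag{5}
$$

**Theorem 1.** *For the system (1)–(3) with integrable prices, the following hold.*

*(a) For $i\ge1$, the coefficients $m^i_t(\theta)$ are finite and nondecreasing in $i$, and they equal $\hat m_T$ when $i>T-t$. Moreover,*

$$
J^*_t(d,\theta)=\sum_{i=1}^{T-t}m^i_t(\theta)\,b_i(d)+\hat m_T\big(d-(T-t)\bar e\big)^+. \tag{6}
$$

*In particular, $J^*_0$ is continuous, convex and piecewise linear in $d$, with $T+1$ pieces whose slopes may coincide.*

*(b) An optimal policy is*

$$
e^*_t=b_{i^*+1}(d_t)=(d_t-i^*\bar e)^+\wedge\bar e,\qquad r^*_t=e^*_t\,\mathbf 1\{\pi^r_t\ge0\}, \tag{7}
$$

*where $i^*=\sup\{i\ge0: m^i_{t+1}(\pi_t)<\pi^a_t\}$, possibly infinite.*

*(c) If $\hat m^i_t$ are separating constant thresholds, then (a) and (b) remain true when $M^i_t$ and $i^*$ are replaced by*

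$$
M^i_t=\begin{cases}
m^i_{t+1}(\pi_t), & \hat m^i_{t+1}\le\pi^a_t,\\
\pi^a_t, & \hat m^{i-1}_{t+1}\le\pi^a_t<\hat m^i_{t+1},\\
m^{i-1}_{t+1}(\pi_t), & \pi^a_t<\hat m^{i-1}_{t+1},
\end{cases}
\qquad
i^*=\sup\{i\ge0:\hat m^i_{t+1}<\pi^a_t\}. \tag{8}
$$

See Appendix A for the proof.

The theorem has a simple reading. The load keeps a sorted list of marginal costs and a list of blocks. It inserts the effective price into the first list and buys the block in the same position of the second. For example, with $\bar e=1$ and $d_t=2.4$, the blocks are $(1,1,0.4,0,\dots)$. Full, partial and zero consumption are the same operation applied at different positions.

Formulas (6)–(8) are those of KB's Theorem 1, with two indices corrected. Their value formula attaches $m^0_0=-\infty$ to the first block, so its superscripts must be raised by one. Their policy prints $\hat m^i_t$ where their proof derives $\hat m^i_{t+1}$.

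KB define the constant $\hat m^i_t$ through the set

$$
S^i_t=\{m^i_t(\mu):\ \mu\in\mathbb R^2,\ m^i_t(\mu)=a(\mu)\}, \tag{9}
$$

which they treat as a single number. Their proof then exchanges comparisons against $m^i_{t+1}(\pi_t)$ for comparisons against $\hat m^i_{t+1}$, and so uses (5) tacitly. The next theorem shows that (5) cannot be weakened, and it gives conditions under which (9) implies (5).

**Theorem 2.** *For the system (1)–(3) with integrable prices, the following hold.*

*(a) If the conclusion of Theorem 1(c) holds for some constant thresholds from every starting slot, demand and price state, then these thresholds are separating.*

*(b) Suppose that, for all $1\le t\le T$ and $i\ge1$,*

- *(i) $S^i_t$ consists of a single number $\hat m^i_t$;*
- *(ii) $m^i_t$ is continuous;*
- *(iii) $m^1_t(\mu)>a(\mu)$ for at least one $\mu$.*

*Then these numbers, with $\hat m^0_t=-\infty$, are separating constant thresholds.*

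*(c) If every $\lambda_t$ is a strict contraction in the $\ell^1$ norm, then (ii) and (iii) hold. If, in addition, $\lambda_t(\theta)$ depends on $\theta$ only through $a(\theta)$, then (i) holds too.*

See Appendix B for the proof.

Thus, for contracting price dynamics, KB's formulas are valid whenever (9) defines single numbers. Independent prices, $\lambda_t\equiv0$, satisfy both conditions in (c), and then $m^i_t\equiv\hat m^i_t$. For $u\le v$ we have $\operatorname{median}\{u,p,v\}=v-\int_u^v\mathbf 1\{p\le z\}\,dz$. Taking expectations in (4) therefore gives

$$
\hat m^i_t=\hat m^i_{t+1}-\int_{\hat m^{i-1}_{t+1}}^{\hat m^i_{t+1}}\mathbb P\{\pi^a_t\le z\}\,dz,
$$

which is the recursion in KB's Theorem 2.

## 4 Numerical Examples

Both examples have $T=2$, $\bar e=d_0=1$, $\hat m_T=3$ and $\epsilon_1=(0,0)$. In both, $\lambda_t$ is affine and monotone, so they belong to KB's model.

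**Example 1: no constant thresholds are optimal.** Let $\lambda_t(\mu)=(\mu_1/2,0)$ and $\theta_0=(0,0)$. Let $\epsilon_0$ equal $(2,0)$ or $(6,4)$, each with probability $1/2$. The first effective price is $2$ in both cases, while the second is $1$ or $3$, respectively. The optimal load waits in the first case and consumes in the second, at expected cost $3/2$.

A constant-threshold policy chooses the same $e_0$ in both cases. Its expected cost is therefore at least

$$
2e_0+\tfrac12(1+3)(1-e_0)=2.
$$

Here $m^1_1(\mu)=(\mu_1/2)\wedge3$ and $S^1_1=[0,3]$. Among the hypotheses of Theorem 2(b), only (i) fails.

**Example 2: a unique solution of (9) is not enough.** Let $\lambda_t(\mu)=(2\mu_1-3,\,2\mu_2)$, $\theta_0=(5/2,0)$ and $\epsilon_0=(0,0)$. The prices are $\pi_0=(2,0)$ and $\pi_1=(1,0)$, so the optimal cost is $1$.

We have $m^1_1(\mu)=(2a(\mu)-3)\wedge3$ and $m^i_1=3$ for $i\ge2$. Hence $S^i_1=\{3\}$ for every $i\ge1$. The resulting policy consumes at once and pays $2$. Here only (iii) fails.

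## 5 Conclusion

The multi-threshold policy deletes one block of demand in each slot, and interlacing shows that no feasible decision does better. This proves the value formula and the policy with price-dependent thresholds for all integrable prices of the form (1). The same argument proves the constant-threshold form under the separating condition, which is also necessary for its validity from every starting point. When that condition fails, the controller can still use (4) and (7), evaluating the coefficients at the current prices.

## References

Anunrojwong, J., Kumar, A., and Kumar, R. (2026). Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

Bardou, O., Bouthemy, S., and Pagès, G. (2007). When are swing options bang-bang and how to use it? arXiv:0705.0466.

Derman, C., Lieberman, G. J., and Ross, S. M. (1972). A sequential stochastic assignment problem. *Management Science*, 18(7), 349–355.

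Girard, R. (2026). Exact value functions and sensitivities for energy storage by fast Legendre transforms. arXiv:2610.31213.

Kefayati, M., and Baldick, R. (2014). Optimal policies for simultaneous energy consumption and ancillary service provision for flexible loads under stochastic prices and no capacity reservation constraint. arXiv:1407.1484.

Kennedy, D. P. (1986). Optimal sequential assignment. *Mathematics of Operations Research*, 11(4), 619–626.

Materassi, D., Bolognani, S., Roozbehani, M., and Dahleh, M. A. (2015). Optimal consumption policies for power-constrained flexible loads under dynamic pricing. *IEEE Transactions on Smart Grid*, 6(4), 1884–1892.

Tseng, P., and Luo, Z.-Q. (1996). On computing the nested sums and infimal convolutions of convex piecewise-linear functions. *Journal of Algorithms*, 21(2), 240–266.

Xu, B., Korpås, M., and Botterud, A. (2019). Operational valuation of energy storage under multi-stage price uncertainties. arXiv:1910.09149.

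## Appendix A: Proof of Theorem 1

**The coefficients.** The median in (4) is nondecreasing in each argument, equals any repeated argument, and is always one of its finite arguments. By backward induction, these three facts give, for $i\ge1$,

$$
m^i_t\le m^{i+1}_t,\qquad m^i_t=\hat m_T\ \text{ if } i>T-t,\qquad
|m^i_t(\theta)|\le|\hat m_T|+\sum_{s=t}^{T-1}\mathbb E_{t,\theta}|\pi^a_s|.
$$

Hence all expectations below are finite, and the right side of (6) equals $V_t(d,\theta):=\sum_{i\ge1}m^i_t(\theta)b_i(d)$. Sums over blocks start at $i=1$ and have finitely many nonzero terms.

**One slot.** Fix a policy, a slot $t$ and a price path. Abbreviate

$$
p=\pi^a_t,\qquad m_i=m^i_{t+1}(\pi_t),\qquad x_i=b_i(d_t),\qquad y_i=b_i(d_{t+1}).
$$

Let $k\in\{0,1,\dots,\infty\}$ be any index such that

$$
m_i\le p\ \text{ for } i\le k,\qquad m_i\ge p\ \text{ for } i>k. \tag{A1}
$$

The index $i^*$ of part (b) is one such choice. The medians in (4) are then

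$$
(M^1_t,M^2_t,\dots)=(m_1,\dots,m_k,\ p,\ m_{k+1},\dots), \tag{A2}
$$

with nothing inserted if $k=\infty$. Since $\sum_i x_i=d_t$ and $\sum_i y_i=d_t-e_t$,

$$
\begin{aligned}
pe_t+\sum_i m_iy_i&=pd_t+\sum_{i\le k}(m_i-p)\,y_i+\sum_{i>k}(m_i-p)\,y_i,\\
\sum_i M^i_tx_i&=pd_t+\sum_{i\le k}(m_i-p)\,x_i+\sum_{i>k}(m_i-p)\,x_{i+1}.
\end{aligned} \tag{A3}
$$

Apply the nondecreasing function $b_i$ to $d_t-\bar e\le d_{t+1}\le d_t$. Because $b_i(d-\bar e)=b_{i+1}(d)$, this gives the interlacing inequalities

$$
x_{i+1}\le y_i\le x_i.
$$

By (A1), the first line of (A3) is therefore at least the second, term by term.

The two lines are equal when $e_t=x_{k+1}$, which is a feasible decision. Indeed, deleting $x_{k+1}$ from the list $x$ leaves a list of block shape with sum $d_t-e_t$, and that list must be $y$. If $k=\infty$, nothing is consumed and $y=x$.

Also, $0\le r_t\le e_t$ gives $g_t\ge pe_t$, with equality for $r_t=e_t\mathbf 1\{\pi^r_t\ge0\}$. Thus

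$$
g_t+V_{t+1}(d_{t+1},\theta_{t+1})\ \ge\ \sum_i M^i_t\,b_i(d_t), \tag{A4}
$$

with equality under (7) whenever $i^*$ satisfies (A1).

**All slots.** The pair $(d_t,\theta_t)$ is independent of $\epsilon_t$. By (4), the right side of (A4) therefore has expectation $\mathbb E\,V_t(d_t,\theta_t)$. Start from $(d_t,\theta_t)=(d,\theta)$, take expectations, and add (A4) over the slots $t,\dots,T-1$. The sum telescopes, and $V_T(d_T,\theta_T)=\hat m_Td_T$, so

$$
\mathbb E_{t,\theta}\Big[\sum_{s=t}^{T-1}g_s+\hat m_Td_T\Big]\ \ge\ V_t(d,\theta).
$$

This holds for every policy, with equality for (7). This proves (6) and part (b). Convexity follows because the slopes in (6) are nondecreasing.

**Constant thresholds.** By (5), both $\sup\{i:\hat m^i_{t+1}<p\}$ and $\sup\{i:\hat m^i_{t+1}\le p\}$ satisfy (A1) almost surely. The first is the index $i^*$ of (8), so that policy is optimal. With the second as $k$, (A2) is exactly the formula for $M^i_t$ in (8), so the recursion produces the same coefficients. This proves part (c). ∎

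## Appendix B: Proof of Theorem 2

**(a)** By hypothesis, the coefficients generated by (8) are the slopes of $J^*_t$. By Theorem 1(a), they coincide with those of (4).

Fix $t$, $\theta$ and $j\ge1$, and start from $d_t=j\bar e$. Use the abbreviations of Appendix A and put $L=m_1+\dots+m_{j-1}$. The first $j$ entries of (A2) sum to $L+(p\wedge m_j)$, so

$$
J^*_t(j\bar e,\theta)=\bar e\,\mathbb E_{t,\theta}[L+(p\wedge m_j)].
$$

Define

$$
Z=\begin{cases}m_j,&p\ge\hat m^j_{t+1},\\ p,&\text{otherwise},\end{cases}
\qquad
Z'=\begin{cases}p,&p\le\hat m^j_{t+1},\\ m_j,&\text{otherwise}.\end{cases}
$$

The first $j$ values of $M^i_t$ in (8) sum to $L+Z$. Hence $J^*_t(j\bar e,\theta)=\bar e\,\mathbb E_{t,\theta}[L+Z]$.

The policy given by (7) and (8) consumes $\bar e$ if $p\le\hat m^j_{t+1}$, and nothing otherwise. By (6) at time $t+1$, its expected cost is at least $\bar e\,\mathbb E_{t,\theta}[L+Z']$. By hypothesis, this cost equals $J^*_t(j\bar e,\theta)$.

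Thus neither $Z$ nor $Z'$ has a larger mean than $p\wedge m_j$. Both are at least $p\wedge m_j$ pointwise, so both equal it almost surely. These two equalities give the two implications in (5).

**(b)** Fix $t$ and $i$, and let $h(\mu)=m^i_t(\mu)-a(\mu)$. Consider the sets

$$
U_+=\{\mu:a(\mu)>\hat m^i_t\},\qquad U_-=\{\mu:a(\mu)<\hat m^i_t\}.
$$

The homeomorphism $\mu\mapsto(a(\mu),\mu_2)$ of $\mathbb R^2$ maps them onto open half-planes. They are therefore connected, with common boundary $\{a=\hat m^i_t\}$. By (i) and (ii), $h$ is continuous and has no zero in either set, so it has constant sign on each.

Since $m^i_t\le\hat m_T$, we have $h<0$ wherever $a$ is large. Hence $h<0$ on $U_+$, and $h\le0$ on its closure. The point in (iii) has $h>0$, because $m^i_t\ge m^1_t$, so it lies in $U_-$. Hence $h>0$ on $U_-$, and $h\ge0$ on its closure. This gives (5) at every price vector.

It remains to check that the thresholds are ordered. At a point with $a(\mu)=\hat m^{i+1}_t$, we have $m^i_t(\mu)\le m^{i+1}_t(\mu)\le a(\mu)$. This point is therefore outside $U_-$, which means $\hat m^{i+1}_t\ge\hat m^i_t$.

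**(c)** Let $\rho<1$ be a common $\ell^1$ Lipschitz constant of the $\lambda_t$. We show by backward induction that $m^i_t$ is $\rho$-Lipschitz for every $i\ge1$. At $t=T$ it is constant. If the claim holds at $t+1$, then

$$
\mu\mapsto\operatorname{median}\{m^{i-1}_{t+1}(\mu),\ a(\mu),\ m^i_{t+1}(\mu)\}
$$

is $1$-Lipschitz, being built from $1$-Lipschitz functions by minima and maxima. Substituting $\mu=\lambda_t(\theta)+\epsilon_t$ and taking expectations proves the claim at $t$.

This gives (ii). For large $s$ we have $m^1_t(-s,0)\ge m^1_t(0,0)-\rho s>-s$, which gives (iii).

Finally, suppose that $\lambda_t$ depends only on the effective price. Then $m^i_t(\mu)=f(a(\mu))$, where $f(z)=m^i_t(z,0)$ is a strict contraction of $\mathbb R$. The set $S^i_t$ is the set of fixed points of $f$, so it has exactly one element. This gives (i). ∎
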